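# Bitonic Column Matrices in Two Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tucker and Hu showed that one can decide in $O(n\,\mathrm{SORT}(m)+mn)$ steps whether the rows of an $m\times n$ matrix can be ordered so that every column is a valley, or so that every column is a mountain. Here $\mathrm{SORT}(m)$ is the cost of sorting a column. Their proof modifies the PQ-tree reduction algorithm. This report gives a short, self-contained proof in which one partition refinement procedure is run twice. If a suitable row order exists, the second run outputs one. We also reprove their theorem on minimax programs whose cost columns are presented as valleys, lowering its time bound from $O(mn+m^2)$ to $O(mn)$.

## 1 Introduction

Many hard covering problems become easy when the items to be covered can be lined up so that every covering set is an interval. To exploit this, one needs a method for finding the order and a method for using it.

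Tucker and Hu [11] supplied both for minimax programs with valley-shaped cost columns. Their Theorem 6 solves such a program by a shortest path computation. Their Theorem 12, the harder result and our main subject, tests for a suitable row order in linear time once the columns are sorted. Its proof extends the PQ-tree algorithm of Booth and Lueker [2], and depends on that algorithm's templates, pointer maintenance and time analysis. The same bound can be obtained from linear time intersection of PQ-trees [1], but this again rests on PQ-tree reduction.

For the consecutive ones property and for interval graphs there are tests that avoid PQ-trees [3, 7, 9]. Applying a consecutive ones test to bitonic columns means writing out a chain of nested sets for every column. These sets can have total size $\Theta(m^2n)$, which is the time bound Fitzsimmons and Lackner obtain in this way [6].

The closest earlier method is that of Habib, McConnell, Paul and Viennot [7]. They run lexicographic breadth-first search (Lex-BFS), build a clique tree, and then refine an ordered partition, using the search order to choose an end element whenever refinement stalls. Our second sweep follows their refinement strategy. Breaking ties in one sweep by the output of another is an idea from multi-sweep Lex-BFS [4, 10], and our Lemma 4 is an analogue of the Lex-BFS end vertex theorem ([10]; see [3, Theorem 2.5]).

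We add two observations. First, *the refinement procedure itself finds the end elements it needs*, so Lex-BFS, chordality and clique trees can all be dropped. Second, a column's nested sets can be used from largest to smallest at a total cost of $O(m)$. Correctness takes two short lemmas, the time bound takes one more, and no outside theorem is used.

Section 2 fixes notation and solves minimax programs with valley costs. Section 3 proves the recognition theorem, using only Section 2.1. Section 4 gives an application.

## 2 Minimax Programs

A minimax program in standard form is specified by an $m\times n$ *cost matrix* $W$ with entries $w_{ij}\in(0,\infty]$, the reciprocals of the constraint coefficients. A real variable $x_j\ge 0$ *satisfies* row $i$ if $x_j\ge w_{ij}$. The task is to minimize $\sum_j x_j$ so that every row is satisfied by some variable. The program is feasible exactly when every row has a finite entry. Comparisons, arithmetic operations and pointer operations each count as one step.

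### 2.1 Bitonic Columns

The definitions here apply to any matrix $W$ with totally ordered entries. A column is a *valley* if it is non-increasing up to some position and non-decreasing from there on. A matrix has the *valley property* if some order of its rows makes every column a valley. Reversing the inequalities gives the *mountain property*.

Let $V$ be the set of rows, and let $c_{j1}<\dots<c_{jk_j}$ be the distinct values in column $j$. Write $\rho_j(i)=t$ when $w_{ij}=c_{jt}$, and put

$$E_{jt}=\{i:\rho_j(i)=t\},\qquad L_{jt}=\{i:\rho_j(i)\le t\}.$$

We call the $L_{jt}$ *level sets*. An *interval* of an order is a set of consecutive elements. The following observation is Lemma 7 of [11].

**Lemma 1** *An order of the rows makes every column a valley iff it makes every level set an interval.*

**Proof.** In a valley no entry exceeds both an earlier and a later entry, so the level sets are intervals. Conversely, let row $r$ hold a minimum of column $j$, and let row $h$ lie between $r$ and $i$. The interval $L_{j,\rho_j(i)}$ contains $r$ and $i$, hence $h$, so $w_{hj}\le w_{ij}$. Thus entries never decrease as one moves away from $r$. ∎

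### 2.2 Solving Minimax Programs with Valley Costs

Suppose that the program is feasible and that every column is a valley in the order $1,\dots,m$. Let $\ell_{jt}$ be the first row of $L_{jt}$. Form a network on the vertices $0,\dots,m$ which has, for every $j,t$ and every $i\in L_{jt}$, an arc from $\ell_{jt}-1$ to $i$ with weight $c_{jt}$ and label $j$. This is the final network of [11], except that we keep parallel arcs. Let $f(i)$ be the distance from $0$ to $i$.

**Lemma 2** *The least cost of satisfying rows $1,\dots,i$ is $f(i)$. It is attained by taking any shortest path from $0$ to $i$ and setting $x_j$ to the weight of its arc labeled $j$, or to $0$ if there is none.*

**Proof.** Given a path to $i$ of finite length, set each $x_j$ to the largest weight of an arc labeled $j$ on it, or to $0$ if there is none. For an arc $(p,q)$ labeled $j$, the variable $x_j$ satisfies rows $p+1,\dots,q$. So $x$ satisfies rows $1,\dots,i$ and costs at most the length of the path. It costs strictly less if a label is repeated.

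It remains to show that any $x$ satisfying rows $1,\dots,i$ costs at least $f(i)$. We use induction, the case $i=0$ being trivial. Let $x_j$ satisfy row $i$, and take the largest $t$ with $c_{jt}\le x_j$. The rows satisfied by $x_j$ are exactly those of $L_{jt}$, so the other variables satisfy rows $1,\dots,\ell_{jt}-1$. Hence $x$ costs at least $c_{jt}+f(\ell_{jt}-1)\ge f(i)$. ∎

**Theorem 3** *If every column of the cost matrix of a feasible minimax program is a valley in the given row order, then a shortest path from $0$ to $m$, and with it an optimal solution, can be found in $O(mn)$ steps.*

**Proof.** Merging the two monotone parts of a column sorts it, so all $c_{jt}$, $\rho_j(i)$ and $\ell_{jt}$ are found in $O(mn)$ steps. We do not build the network. Since $i\in L_{jt}$ iff $t\ge\rho_j(i)$, we have $f(0)=0$ and

$$f(i)=\min_j g_j(\rho_j(i)),\qquad g_j(t)=\min\{\,g_j(t+1),\ c_{jt}+f(\ell_{jt}-1)\,\},$$

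where $g_j(k_j+1)=\infty$.

For $i=1,\dots,m$, extend each table $g_j$ downward to $t=\rho_j(i)$ if it does not yet reach that far, and then compute $f(i)$. Every new entry has $i\in L_{jt}$, so the value $f(\ell_{jt}-1)$ that it needs is already known. Each of the at most $mn$ entries costs $O(1)$, and each $f(i)$ costs $O(n)$. Recording where the minima are attained yields the path, and Lemma 2 yields the solution. ∎

## 3 Testing for Bitonic Columns

### 3.1 Modules

An order of a set $X\subseteq V$ is *conforming* if every level set contained in $X$ is an interval. Reversals and restrictions of conforming orders are conforming. A row is an *end* of $X$ if it is first in some conforming order of $X$, or equivalently last in one. By Lemma 1, our goal is a conforming order of $V$.

A set $S$ *splits* $X$ if $X\cap S$ and $X\setminus S$ are both nonempty. A nonempty set $X$ is a *module* if every level set that splits $X$ is contained in $X$. For example, $V$ and all singletons are modules. We need two facts.

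**(1)** *A nonempty intersection of two modules is a module.* A level set that splits the intersection splits both modules, and so lies in both.

**(2)** *If a module $Y$ is an interval of a conforming order, then rearranging $Y$ into any conforming order of its own leaves the whole order conforming.* This holds because each level set lies in $Y$, contains $Y$, or misses $Y$.

### 3.2 The Algorithm

A *sweep* takes an order $\sigma$ of $V$ and outputs another. It maintains a partition of $V$ into *classes* arranged from left to right, starting with the single class $V$. Each step replaces a class $Y$ having at least two rows by two adjacent classes, in one of the following ways.

- **Forced cut.** If $Y$ is not a module, take a level set $S$ that splits $Y$ and contains a row $a\notin Y$, called the *witness*. Replace $Y$ by $Y\cap S$ and $Y\setminus S$, with $Y\cap S$ on the side facing the class of $a$.
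- **Free cut.** If $Y$ is a module, let $v$ be its first row in $\sigma$. Replace $Y$ by $Y\setminus\{v\}$ on the left and $\{v\}$ on the right.

After $m-1$ cuts all classes are singletons, and their order is the output. The choices of $Y$, $S$ and $a$ are arbitrary. Section 3.5 shows how to make them quickly.

```
VALLEY-TEST:
    σ ← output of a sweep on any order of V
    τ ← output of a sweep on σ
    if every column is a valley in the order τ then return τ
    else report that W lacks the valley property
```

### 3.3 An Example

Consider the following matrix, shown with its row indices.

$$\begin{array}{c|ccc}1&2&1&2\\2&1&3&3\\3&3&3&1\\4&1&1&3\\5&3&2&1\end{array}$$

A sweep on the order $1,2,3,4,5$ may run as follows. Forced cuts are marked with the level set used.

$$12345\xrightarrow{\text{free}}2345|1\xrightarrow{\{1,2,4\}}35|24|1\xrightarrow{\{1,4,5\}}3|5|2|4|1.$$

The second column now reads $3,2,3,1,1$, which is not a valley. However, the sweep has brought an end of $V$, row 3, to the front. A sweep on this output gives

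$$12345\xrightarrow{\text{free}}1245|3\xrightarrow{\{1,3,5\}}24|15|3\xrightarrow{\{3,5\}}24|1|5|3\xrightarrow{\{1,4,5\}}2|4|1|5|3,$$

and all three columns are valleys.

### 3.4 Correctness

**Lemma 4** *Suppose $V$ has a conforming order. Then in the output of any sweep, the first row of each module $X$ is an end of $X$.*

**Proof.** We use induction on $|X|$, the case $|X|=1$ being trivial. Let $z$ be the first row of $X$ in the output, and fix a conforming order $\pi$ of $X$. During the sweep, let $Z$ denote the intersection of $X$ with the leftmost class that meets $X$. Thus $Z$ shrinks from $X$ to $\{z\}$.

Suppose a forced cut changes $Z$. Its level set $S$ splits $Z$ and hence $X$, so $S\subseteq X$. The witness therefore lies in $X\setminus Z$, in a class to the right of $Z$, and $Z$ becomes $Z\setminus S$. In other words, $X\setminus Z$ is replaced by its union with $S$, an interval of $\pi$ that meets it.

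In particular, the first change to $Z$ must come from a free cut, after which $X\setminus Z$ is a single row. Subsequent forced cuts keep $X\setminus Z$ an interval of $\pi$. Stop just before the next free cut that changes $Z$, or at the end of the sweep if there is none. At that moment $Z$ is a module, either by (1) or because it is a singleton. Since $z\in Z\subsetneq X$, induction shows that $z$ is an end of $Z$.

By (2), it now suffices to find a conforming order of $X$ in which $Z$ is an initial interval. If the interval $X\setminus Z$ contains the first or last row of $\pi$, then $\pi$ or its reversal will do. Otherwise $Z$ contains both of these rows. A level set $S\subseteq X$ that meets both $Z$ and $X\setminus Z$ contains the module $Z$, and being an interval of $\pi$, it equals $X$. Every other level set in $X$ lies within $Z$ or within $X\setminus Z$. So listing $Z$ and then $X\setminus Z$, each in the order $\pi$, is conforming. ∎

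**Lemma 5** *If the first row in $\sigma$ of each module is an end of that module, then any sweep on $\sigma$ outputs a conforming order.*

**Proof.** We show that at all times some conforming order $\pi$ of $V$ has the classes as intervals, in their left-to-right order. This holds initially, since the module $V$ has an end and hence a conforming order.

In a forced cut, $S$ and $Y$ are intervals of $\pi$ and $a\in S\setminus Y$. So $Y\cap S$ is the segment of $Y$ nearest to $a$, and the same $\pi$ still serves.

In a free cut, $v$ is an end of the module $Y$. By (2) we may rearrange $Y$ within $\pi$ so that $v$ comes last in $Y$.

When all classes are singletons, the output is $\pi$. ∎

### 3.5 Complexity

**Lemma 6** *Given the ranks $\rho_j$ and the lists $E_{j1},\dots,E_{jk_j}$ for every column, a sweep can be carried out in $O(mn)$ steps, whether or not a conforming order exists.*

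**Proof.** For each column $j$, fix a row $r_j\in E_{j1}$. Maintain a row $b_j$ of least rank $\rho_j$ among the rows outside the class of $r_j$, with $\rho_j(b_j)=\infty$ while there is only one class. Then $L_{jt}$ meets more than one class iff $\rho_j(b_j)\le t$. We schedule the cuts as follows.

```
SWEEP(σ):
    start with the single class V, and t_j ← k_j for every j
    while some class has two or more rows do            {one round}
        for j ← 1 to n do
            while ρ_j(b_j) < t_j do
                S ← L[j, t_j − 1]
                make a forced cut by S in every class that S splits
                t_j ← t_j − 1
        if this round has made no cut then
            v ← the first row in σ that is not alone in its class
            make a free cut in the class of v
```

*The cuts are legal.* The set $S$ contains $r_j$ and $b_j$, which lie in different classes. So one of them is a witness for any class that $S$ splits. After these cuts $S$ is a union of classes, and it remains so. Hence every $L_{jt}$ with $t\ge t_j$ is always a union of classes.

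If the for loop makes no cut, then it ends with $\rho_j(b_j)\ge t_j$ for all $j$, so every $L_{jt}$ with $t<t_j$ lies within one class. All classes are then modules, and the free cut is legal.

*Cost of the rounds.* Every round makes a cut, so there are fewer than $m$ rounds. Visiting the columns therefore costs $O(mn)$, apart from the iterations of the inner while loop. The row $v$ is found by a pointer that only advances along $\sigma$, at total cost $O(m)$.

*Cost of the cuts.* As usual in partition refinement [7], each class is a doubly linked list and each row points to its class. A class also stores its size and the number of rows in classes to its left. These numbers let us compare the positions of two classes in $O(1)$ steps, they are updated in $O(1)$ steps per cut, and at the end they give the output. A free cut costs $O(1)$.

The set $S$ is never scanned. Put $E=E_{j,t_j}$. The disjoint union $S\cup E=L_{j,t_j}$ is a union of classes, so $S$ and $E$ split the same classes into the same parts. We scan $E$, group its rows by class, and move each group that is not a whole class into a new class on the side away from the witness. This takes $O(|E|)$ steps. Each $E_{jt}$ is used at most once, so the total is $O(mn)$.

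*Cost of maintaining the $b_j$.* After each cut, check for every $j$ whether $r_j$ lies in one of the two parts. If it does, scan the other part and update $b_j$. The checks cost $O(n)$ per cut. A row is scanned for column $j$ only when it becomes separated from $r_j$, which happens at most once. (Charging of this kind is familiar from modular decomposition [5].) The total is again $O(mn)$. ∎

**Theorem 7** *In $O(n\,\mathrm{SORT}(m)+mn)$ steps one can decide whether an $m\times n$ matrix has the valley property and, if it does, find a row order that makes every column a valley. The same holds for mountains. Here $\mathrm{SORT}(m)$ is the cost of listing the equal-value sets of a column in order of value.*

**Proof.** Sort the columns to obtain the $E_{jt}$ and $\rho_j$, and run VALLEY-TEST. The two sweeps cost $O(mn)$ by Lemma 6, as does the final inspection of the columns. That inspection ensures that any order returned is correct.

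If the matrix has the valley property, then $V$ has a conforming order by Lemma 1. By Lemma 4, $\sigma$ meets the hypothesis of Lemma 5. Hence $\tau$ is conforming, and it is returned. For mountains, reverse the order of the values. ∎

This is the bound of Theorem 12 in [11]. The procedure given there also leaves behind a PQ-tree of all conforming orders, whereas ours returns one order. For the construction of a PQ-tree from a known order, see [8].

## 4 Application

Theorems 3 and 7 together solve any feasible minimax program whose cost matrix has the valley property in $O(n\,\mathrm{SORT}(m)+mn)$ steps, however its rows are presented.

In some settings the columns arrive already sorted. Suppose that each of $n$ voters ranks all of $m$ candidates, with ties allowed, by listing groups of tied candidates from best to worst. We seek an order of the candidates along which each voter's preference weakly rises and then weakly falls. This is the single-peaked consistency problem for weak orders, solved in $O(m^2n)$ time in [6]. Let $w_{ij}$ be the position of candidate $i$'s group on ballot $j$. The ballots are then the lists $E_{jt}$, so two sweeps and an inspection decide the problem in $O(mn)$ steps.

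## References

[1] Booth, K. S. *PQ-Tree Algorithms.* PhD thesis, University of California, Berkeley, 1975. Report UCRL-51953.

[2] Booth, K. S., and Lueker, G. S. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *J. Comput. Syst. Sci. 13* (1976), 335–379.

[3] Cao, Y., Li, P., and Wu, Y. Certifying interval graph recognition: Three LBFS sweeps suffice. arXiv:2612.09676, 2026.

[4] Corneil, D. G., Olariu, S., and Stewart, L. The LBFS structure and recognition of interval graphs. *SIAM J. Discrete Math. 23* (2009), 1905–1953.

[5] Ehrenfeucht, A., Gabow, H. N., McConnell, R. M., and Sullivan, S. J. An $O(n^2)$ divide-and-conquer algorithm for the prime tree decomposition of two-structures and modular decomposition of graphs. *J. Algorithms 16* (1994), 283–294.

[6] Fitzsimmons, Z., and Lackner, M. Incomplete preferences in single-peaked electorates. *J. Artificial Intelligence Research 67* (2020), 797–833.

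[7] Habib, M., McConnell, R., Paul, C., and Viennot, L. Lex-BFS and partition refinement, with applications to transitive orientation, interval graph recognition and consecutive ones testing. *Theoretical Computer Science 234* (2000), 59–84.

[8] McConnell, R. M., and de Montgolfier, F. Algebraic operations on PQ trees and modular decomposition trees. In *Graph-Theoretic Concepts in Computer Science (WG 2005)*, LNCS 3787. Springer, 2005.

[9] Raffinot, M. Consecutive ones property testing: Cut or swap. arXiv:1008.3786, 2010.

[10] Simon, K. A new simple linear algorithm to recognize interval graphs. In *Computational Geometry: Methods, Algorithms and Applications*, LNCS 553. Springer, 1991, pp. 289–308.

[11] Tucker, P. A., and Hu, T. C. Minimax programs and bitonic column matrices. Technical Report CS99-624, University of California, San Diego, 1999.
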